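# Reconstructing Polytopes from Simplex Adjacency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive Simplex Adjacency graph of a polytope, given by its facet inequalities, has the feasible bases as nodes and the pivots on positive entries as edges. For a simple polytope it is the vertex-edge graph, which determines the face lattice by a theorem of Blind and Mani. We extend this theorem to degenerate polytopes. The unlabeled positive graph always determines the dimension. It also determines the face lattice, among all polytopes, unless two facets together contain all vertices and the polytope has a special triangular face. Two 4-polytopes show that exceptions do occur. If the negative pivots are given as well, there are no exceptions.

*Key words:* Simplex Method, Degeneracy Graphs, Polytope Reconstruction

## 1. Introduction

The Simplex method moves between feasible bases, and a degenerate vertex carries several of them. The graph on which it moves is the positive Simplex Adjacency (SA-)graph of Sierksma and Tijssen [13], which extends the degeneracy graphs of Gal [7] and Kruse [11] from one vertex to the whole feasible region. The connectivity of SA-graphs, and isomorphisms between graphs of different models, are studied in [13]. We ask how much two polytopes have in common when their positive SA-graphs are isomorphic.

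For two simple polytopes the answer is due to Blind and Mani [3] and Kalai [10]: they are combinatorially equivalent. Yang [14] extended this to shellable spheres. For degenerate polytopes the vertex-edge graph is much weaker. In a given dimension it determines a polytope with two nonsimple vertices, but can fail with three [6], and in general it does not determine the dimension. It suffices within some special classes [1,4,12], or when all edge-labeled vertex figures are supplied (Joswig [9]). The analogous question for basis graphs of matroids is answered in [8].

Our main result, Theorem 10, allows any number of degenerate vertices. For polytopes given by their facet inequalities, an isomorphism of positive SA-graphs preserves the dimension. It is induced by a combinatorial equivalence unless both polytopes have both of the following properties.

**(E1)** There are two facets that together contain all vertices.

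**(E2)** Some triangular 2-face has vertices $u,v$ such that exactly one facet contains $u$ but not $v$, and at least two facets contain $v$ but not $u$.

The result covers, for instance, simple polytopes, zonotopes, and assignment and traveling salesman polytopes. Section 3 adapts Kalai's counting argument to the case in which the negative pivots are known. Sections 4 and 5 recover the negative pivots from the positive ones.

## 2. Walls and Flips in Simplex Adjacency Graphs

Throughout, a constraint collection has the form
$$P=\{n_k^TX\le 1;\ k\in E\},\qquad X\in\mathbb R^d,\ d\ge1,$$
its feasible region $pol(P)$ is bounded, and the *labels* $k$ define distinct facets $F_k$. Every polytope of positive dimension has such a description in its affine hull. No normal $n_k$ is a convex combination of the others. We write $N-l+m$ for $(N\setminus\{l\})\cup\{m\}$.

We record a feasible basis by its nonbasic slack variables. So a *node* is a set of $d$ labels with independent normals, all tight at one vertex, and the node *lies at* that vertex. The pivot between nodes $N$ and $N-l+m$ is positive if $n_l$ and $n_m$ lie on opposite sides of the span of the normals of $N-l$. We then call the nodes *adjacent*. Otherwise the pivot is negative, and we call them *twins*. The graph $SA(P)_+$ has the adjacent pairs as edges, and $O(a,c)$ denotes the set of common neighbors of $a$ and $c$. If nodes are written as ordered tuples, a positive pivot changes the sign of the determinant and a negative pivot keeps it. We call this the *determinant rule*.

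A *wall* is a $(d-1)$-subset of a node. Its line meets $pol(P)$ in a segment, and the wall is *external* if this segment is not a point. The nodes containing a wall fall into two nonempty sides, one for each end of the segment. Nodes on opposite sides are adjacent. Nodes on the same side are twins and lie at the same vertex.

Three nodes that pairwise differ in one label either share a wall or lie in a $(d+1)$-set $S$. Such a set has a dependence $\sum_{k\in S}\lambda_kn_k=0$, unique up to scaling. Nodes $S-i$ and $S-j$ are adjacent if $\lambda_i\lambda_j>0$, and twins otherwise. This has three consequences.

- Each edge $ab$ lies in exactly one maximal clique, consisting of $a$ and its neighbors contained in $a\cup b$. From now on, *clique* means maximal clique.
- Two neighbors of a node are twins iff they are reached through the same wall.
- The common neighbors of two twins form the opposite side of their wall.

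Suppose that $S$ is tight at a vertex. Then $\sum\lambda_k=0$, and each sign occurs at least twice, since no normal is a convex combination of others. The cliques
$$K=\{S-k:\lambda_k>0\},\qquad K'=\{S-k:\lambda_k<0\}$$
form the *flip* on $S$; this is the bistellar flip of triangulation theory [5]. Each node of $K$ is a twin of each node of $K'$, and every pair of twins arises in exactly one flip. A clique belongs to at most one flip. It belongs to one iff two of its nodes lie at the same vertex, and we then call it *degenerate*.

Let $L$ be a $(d-2)$-subset of a node, and project the normals along the span of $L$ onto an oriented plane. The *link* of $L$ is the digraph with an arc $p\to q$, also written $pq$, for each node $L+p+q$ such that the angle from $n_p$ to $n_q$ lies in $(0,\pi)$. Arcs are adjacent iff they are consecutive, and twins iff they share a head or a tail. Hence, for distinct $p,q,r,s$,
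$$O(pq,rs)\subseteq\{qr,sp\}.\tag{1}$$
Two in-neighbors, or two out-neighbors, of a label are tight at a common vertex. So either they are joined by an arc, or their projections are positively proportional. In the latter case we call them *aligned*. Aligned labels define the same half-plane in the plane of $L$, and so have the same in- and out-neighbors.

**Theorem 1** *Let $(K,K')$ be the flip on $S$, and let $a\in K$, $c\in K'$, $o\in O(a,c)$.*

*(a) A neighbor $y=a-l+m\notin K$ of $a$ is of exactly one of three kinds. It is* outer *if $S-l\in K'$, and then $y\in O(a,S-l)$. It is* inner *if $S-l\in K$, and then $y$ is a twin of $S-l$. It is* parallel *if $\lambda_l=0$. In that case, exchanging $l$ for $m$ maps $(K,K')$ to a* parallel flip*, and each node is adjacent to its image.*

*(b) Let $b\in K-a$ and $e\in K'-c$. Every common neighbor of $o$ and $b$, other than $a$, lies in $O(b,c)$. No node of $O(b,e)$ is adjacent to $o$.*

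*(c) If $o$ is adjacent to the image of $a$ or $c$ in a parallel flip, then it is adjacent to both images.*

**Proof.** (a) Only the parallel case needs proof. Let $a=S-z$. The dependence and $\sum\lambda_k=0$ show that $z$ is tight at the vertex of $y$. So $S-l+m$ carries a flip with the same dependence. The walls $S-k-l$ with $\lambda_k\ne0$ all span the same hyperplane, which separates $n_l$ from $n_m$.

(b) Let $c=S-r$ and $o=a-r+x$. By (1), the only other candidate is $b-r+x$, which contains the wall $b\cap c$. A node of $O(b,e)$ adjacent to $o$ would thus be adjacent to both $c$ and $e$. It would belong to $K'$, and could not be adjacent to $b$.

(c) If $o$ is adjacent to $a-l+m$, then $x=m$. So $o$ contains the common wall of the two images. The case of $c$ is symmetric. ■

## 3. Reconstruction from Signed Simplex Adjacency Graphs

An isomorphism $SA(P)_+\to SA(Q)_+$ is *induced* if it is given by a bijection of the facets that defines a combinatorial equivalence of the polytopes.

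**Theorem 2** *An isomorphism $SA(P)_+\to SA(Q)_+$ that preserves twins in both directions is induced.*

**Proof.** Adjacency and twins determine the node sets of the walls, and hence $d$. We show that they determine the sets $H_k=\{N:k\in N\}$.

Order the nodes linearly. A node $N$ is a *local minimum* for $I\subseteq N$ if, for each $l\in N\setminus I$, it is the first node containing $N-l$. The order is *good* if each subset of a node has only one local minimum.

We first construct a good order in which a given $H_k$ comes last. For a right-hand side $\beta$ and a vector $g$, put
$$f(X)=g^TX+M\sum_{j\in E}\max(0,n_j^TX-\beta_j).$$
For each $d$-set $B$ with independent normals, let $X_B$ solve $n_j^TX=\beta_j$, $j\in B$. Start with $\beta=(1,\dots,1)$ and $g=n_k$. Choose $M$ so large that $f$ grows linearly in all directions and $f(X_B)>1$ whenever $B$ is not a node. Now raise $\beta_k$ to $1+\varepsilon$. Nodes outside $H_k$ have value at most $1$, and nodes in $H_k$ have value at least $1+\varepsilon$. For small $\varepsilon$, all nodes still have smaller values than all non-nodes. Perturb $\beta$ and $g$ slightly, so that the hyperplane arrangement is simple and the values are distinct. Order the nodes by value.

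Suppose that $N$ is not the first node containing $I$. Then $X_N$ does not minimize the convex function $f$ on the flat of $I$. Near $X_N$, $f$ is a sum of functions of the single coordinates $n_l^TX$, $l\in N$. So $f$ decreases along the line of some wall $N-l$ with $l\notin I$. Its minimum on that line is attained at a point $X_B$ of smaller value, and $B$ must be a node. Hence $N$ is not a local minimum, and the order is good.

Good orders are recognized as in Kalai [10]. Let $r(N)$ be the number of walls in which $N$ comes first. Then $\sum_N2^{r(N)}$ counts the pairs $(I,N)$ with $N$ a local minimum for $I$. So the good orders are exactly those that minimize this sum.

Call a nonempty node set $H$ *closed* if it is a final segment of a good order, and each $N\in H$ has $d-1$ walls all of whose nodes are in $H$. Each $H_k$ is closed. The first node of a closed set $H$ is a local minimum for some $\{k\}$, so $H\supseteq H_k$. No $H_k$ is contained in another $H_l$, because $l$ can be pivoted out of any node. Hence the $H_k$ are the minimal closed sets, and the isomorphism is given by a bijection of labels.

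Finally, two nodes that differ in one label lie at the same vertex iff they belong to one flip, and flips are preserved. The nodes at a vertex are the bases of a matroid, so they are connected by such exchanges, and their union is the set of tight labels. Thus the vertex-facet incidences are preserved. ■

## 4. Foreign Flips in Simplex Adjacency Graphs

From now on, $SA(P)_+$ and $SA(Q)_+$ are identified by an isomorphism. Each node has $P$-labels and $Q$-labels. Cliques and the sets $O(a,c)$ are common to both collections, but twins need not be. A pair of $Q$-twins is *foreign* if it is not a pair of $P$-twins, and a $Q$-flip is *foreign* if it is not a $P$-flip. All statements below also hold with $P$ and $Q$ exchanged.

**Theorem 3** *Up to exchanging $K$ and $K'$, a foreign $Q$-flip $(K,K')$ has one of the following forms in $P$-labels.*

*I. $K$ and $K'$ lie in one link and use disjoint sets of labels there.*

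*II. Exactly one pair $a\in K$, $c\in K'$, the* special *pair, consists of $P$-twins. Their $P$-flip $(M,M')$, with $a\in M$, is foreign of the same type. There are bijections $b\mapsto b^*$ from $K-a$ to $M'-c$ and $e\mapsto e^*$ from $K'-c$ to $M-a$. For each $b$ and $e$, omitting common labels,*
$$a=123,\quad c=124,\quad e^*=134,\quad b^*=234,\quad b=23x,\quad e=14x,$$
$$O(b,c)=\{b^*\},\qquad O(a,e)=\{e^*\},\qquad O(b,e)=\{34x\}.$$

*III. $K=\{I+p+q-j:j\in A\}$ with $A\subseteq I$, and $K'=\{I+x,I+s\}$. For $a\in K$, we have $O(a,I+x)=\{a-q+x\}$ and $O(a,I+s)=\{a-p+s\}$.*

*IV. $K=\{I+p-j:j\in A\}$ and $K'=\{I+x-q:q\in B\}$, with $A,B\subseteq I$ disjoint. For $a\in K$, we have $O(a,I+x-q)=\{a-q+x\}$.*

**Proof.** We use repeatedly that no edge joins $K$ to $K'$, while each pair in $K\times K'$ has a common neighbor.

Suppose first that $a\in K$ and $c\in K'$ are $P$-twins, with $P$-flip $(M,M')$. Let $b\in K-a$. If $b$ and $c$ are $P$-twins, then $b\subseteq a\cup c$, and $K=M$. Otherwise we may write $a=pq$, $c=pr$, $b=qs$ in the link of $b\cap c$. An arc $sp$ would belong to $K$ and be adjacent to $c$. So $O(b,c)=\{b^*\}$ with $b^*=rq\in M'-c$, and $M'\ne K'$.

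By symmetry, $K\ne M$ iff $K'\ne M'$, and both hold because the flip is foreign. The same argument defines $e^*$. With $P$ and $Q$ exchanged, it gives the inverse maps. Now $b=23x$ and $e=14x'$, and $x=x'$ since $b$ and $e$ have a common neighbor. A common neighbor $12x$, $13x$ or $24x$ would belong to $K$ or $K'$. This gives type II.

Suppose next that every pair in $K\times K'$ differs in two $P$-labels. Write $K=\{S-j:j\in A\}$, $K'=\{S'-q:q\in B\}$, $I=S\cap S'$ and $t=|S\setminus I|$. Then
$$t+|\{j,q\}\cap I|=3\qquad(j\in A,\ q\in B).$$
If $t=3$, we have type I. If $t=1$, then $A$ and $B$ are disjoint subsets of $I$. A common neighbor is contained in neither $S$ nor $S'$, which gives type IV.

Let $t=2$. Since $|A|,|B|\ge2$, one of these sets, say $A$, is contained in $I$, and the other is disjoint from $I$. So $S=I+p+q$ and $K'=\{I+x,I+s\}$. Take $j\in A$, orient the link of $I-j$ so that $x\to j\to s$, and name $p,q$ so that $q\to p$. By (1), the two common neighbors are $px$ and $sq$. If another $i\in A$ required the opposite naming, there would be a closed walk
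$$(i,p,q),\ (j,p,q),\ (j,x,q),\ (j,x,i),\ (p,x,i),\ (p,q,i).$$
It has five steps and produces an even permutation, contrary to the determinant rule. This gives type III. ■

The following can be read off from Theorem 3.

**(A)** In types II–IV, each foreign pair has exactly one common neighbor. If two foreign pairs of the flip share a node, their common neighbors are adjacent. The only exception is type III with the shared node in $K$, where the common neighbors differ in two $P$-labels.

**Theorem 4** *Type I does not occur.*

**Proof.** *Step 1: normal form.* Let $12,23\in K$ and $45,56\in K'$ be arcs in the link of $L$. By (1), $O(12,45)\subseteq\{24,51\}$ and $O(23,56)\subseteq\{35,62\}$. By Theorem 1(b), after possibly exchanging the cliques,
$$O(12,45)=\{24\},\qquad O(23,56)=\{35\}.$$

Suppose that $5\to2$. Then $O(12,56)=\{61\}$. The in-neighbors $1,5$ of $2$ are not aligned, because $5\to6\to1$. Since $51$ is not an arc, $1\to5$. Now $52$ and $56$ have three common neighbors, so they are $Q$-twins by (1). This is impossible, as $52$ is an outer neighbor of $45$ and $56\in K'$. Hence $O(23,45)=\{34\}$. Since twins lie at the same vertex, $2,3,4,5$ are tight at one vertex $v$.

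An arc $31$ would belong to $K$ and force $1\to4$. Then the directed triangle $1,2,3$ would lie in an open half-plane, which is impossible. By Theorem 1(b), an arc $t2\ne12$ would lie in $O(23,45)$. The situation is symmetric under reversing all arcs and replacing $i$ by $7-i$. So $|K|=|K'|=2$, the only in-neighbor of $2$ is $1$, and the only out-neighbor of $5$ is $6$.

Call $12,56$ the *ends* and $23,45$ the *middles*. The two nodes of a clique are *mates*. Call $25$ the *chord* and $61$ the *return*, if they are arcs; they make up $O(12,56)$. We observe:

(i) The outer neighbors $24,34,35,25,61$ are pairwise nonadjacent.

(ii) At an end, the mate and the outer neighbors other than the return are mutual $P$-twins. The return is a $P$-twin of none of them.

(iii) At a middle, the two outer neighbors are $P$-twins of each other, but not of the mate.

*Step 2: more flips of type I.* Let $\Phi_{234}$ be the $P$-flip on $L+2+3+4$. Its pairs $(23,24)$ and $(34,24)$ are foreign, since their members are reached from $12$, respectively $45$, through different $Q$-walls. Their common neighbors $12$ and $45$ are $Q$-twins. By (A), $\Phi_{234}$ has type I, with $P$ and $Q$ exchanged. The same holds for $\Phi_{345}$. It holds for $\Phi_{245}$ if the chord exists: use the pairs $(24,25)$, $(45,25)$ and their common neighbors $12$, $56$.

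Each of these flips has four nodes. So $\Phi_{234}$ has cliques $\{23,34\}$ and $\{24,z\}$, where $z=L-l+2+3+4$ for some $l\in L$. Since $23$ and $45$ are $Q$-twins, $34$ is an end of $\Phi_{234}$, and $23$ is a middle. By (iii), the node $w\in O(23,z)$ is a $Q$-twin of $12$. It is not a $P$-twin of $12$, being reached from $23$ through another $P$-wall. With the reversal symmetry, this proves:

(iv) Each middle of $(K,K')$ has a neighbor that is a $Q$-twin, but not a $P$-twin, of its mate.

*Step 3: the return exists.* An inner neighbor of $12$ is adjacent to $w$. So every inner or parallel neighbor of $12$ has a second common neighbor with $23$. An arc $2r$ has none. Therefore:

(v) The out-neighbors of $2$ lie in $\{3,4,5\}$, and the in-neighbors of $5$ lie in $\{2,3,4\}$.

There is an arc $t\to1$, and $t\notin\{2,3,5\}$. Suppose that $t\ne6$. Then $t1$ is not outer, so $3\to t$ by (1), and $t\ne4$ by Theorem 1(b). Thus $t$ and $5$ are out-neighbors of $3$ that are not joined by an arc. They are aligned, which gives the forbidden arc $51$. Hence every flip of type I has a return.

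*Step 4: we may assume that the chord exists.* The dependences of $\Phi_{234}$ and $\Phi_{345}$ have sign patterns $\{2,4\mid3,l\}$ and $\{3,5\mid4,l'\}$, with $l'\in L$. So, modulo the span of the wall $L-l+2+4$, the normal $n_5$ is a positive multiple of $n_l$. Hence $z'=L-l+2+4+5$ is a $P$-twin of $24$.

If $24$ is an end of $\Phi_{234}$, then $45$ is the chord of $\Phi_{234}$ by (ii). If $24$ is a middle, then (iv) gives a foreign pair containing $z$ with the two common neighbors $24$ and $z'$. By (A), the flip of this pair has type I, and it has a chord. Starting again from such a flip, we assume that $2\to5$.

*Step 5: contradiction.* The cliques of $\Phi_{245}$ are $\{24,45\}$ and $\{25,z'\}$. Since $45$ and $12$ are $Q$-twins, $24$ is an end. The return $y$ of $\Phi_{245}$ is not a $Q$-twin of $45$. As $O(24,25)=\{12\}$, we get $y\in O(24,z')$. So $y=L-l+2+4+r$, and modulo the span of $L-l$,
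$$n_r\equiv\alpha n_l+\beta n_2+\gamma n_4,\qquad\alpha<0.$$
Suppose that $y\ne z$. Then $y$ is a $P$-twin of $z$, so $r\notin\{2,3,4,5\}$ is tight at $v$.

- If $\gamma>0$, then $2\to r$. If $\gamma=0<\beta$, then $r\to5$. Both contradict (v).
- If $\gamma<0$, then $r\to2$, so $r=1$. Now $y$ is adjacent to $12$, contrary to (i) for $\Phi_{245}$.
- If $\gamma=0\ge\beta$, then $L-l+4+5+r\in O(45,z')$, since $n_l$ and $n_2$ lie on the same side of the wall $L-l+4+5$. This node is adjacent to $y$, again contrary to (i).

Thus $y=z$, and $z$ is not a $Q$-twin of $45$. By (ii), $24$ is not an end of $\Phi_{234}$. The three cases apply to any node of $O(24,z')$, so $O(24,z')=\{z\}$. By (iv), $24$ is not a middle of $\Phi_{234}$ either. ■

So every foreign pair has exactly one common neighbor. Opposite nodes of an induced 4-cycle are therefore twins in both collections or in neither. With (1), this gives:

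**(B)** If $(K_1,K_1')$ is parallel to the $Q$-flip $(K,K')$, then all nodes of $K$ are mapped to their images by one and the same exchange of $P$-labels. The same holds for $K'$, possibly with another exchange.

We call $K$ a *base* in type III, and both cliques *bases* in type IV. If $K=\{S-j:j\in A\}$ is a base, then for each $c\in K'$ there are labels $p,q\in S\setminus A$ and $x\notin S$ with
$$c=S-p-q+x,\qquad O(a,c)=\{a-q+x\}\quad(a\in K).\tag{2}$$
These common neighbors lie with $c$ in one clique $C_c$. In particular, $|C_c|>|K|$.

**Theorem 5** *(a) In a $Q$-flip of type II or III, the $Q$-wall of every foreign pair is external.*

*(b) Each clique of a $Q$-flip of type II contains an edge $bb'$ such that some inner neighbor of $b$ forms a foreign pair with $b'$.*

**Proof.** (a) For type II it suffices, by symmetry, to treat $(M,M')$. The common neighbors of its foreign pairs all contain $x$. Let $\alpha_2,\alpha_3$ be the coefficients of $n_2,n_3$ when $n_x$ is expressed in the basis $a=123$. In the basis $c=124$, the coefficient of $n_2$ is $\alpha_2+\kappa\alpha_3$ with $\kappa>0$. It is negative, as $14x$ is adjacent to $c$. So $\alpha_2<0$ or $\alpha_3<0$. If $x$ were tight at the vertex of $a$, then $13x$ or $12x$ would belong to $K$. But a node of $K-a$ shares a wall with $a$ and a node of $M'-c$, and these two do not.

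Now take type III, with $c=I+x$ and $e=I+s$, and suppose that $C=C_c$ belongs to a $Q$-flip $(C,C')$. It suffices to refute this, since $c$ and $e$ play symmetric roles. Let $a=I+p+q-j\in K$ and $o=a-q+x$.

Assume first that $(C,C')$ is also a $P$-flip. The neighbor $a$ of $o$ is inner for $Q$, so it is adjacent to no node of $C'$. It has only one common neighbor with $c$. So it is inner for $P$ too, which means that $I+p\in C$. The link of $I-j$ then has arcs
$$q\to p\to x\to j\to s\to q,\qquad j\to p.$$
The in-neighbors $j,q$ of $p$ are not aligned, and an arc $jq$ would be a second common neighbor of $a$ and $c$. Hence $q\to j$. The directed triangle $j,s,q$ is tight at one vertex, so the plane of the link meets $pol(P)$ in that vertex only, and $x$ is tight there. Measuring angles from $j$, we obtain
$$\theta_p<\theta_q-\pi<\theta_s<\pi<\theta_x<\theta_p+\pi.$$
Thus $s\to x$. This arc is a third node of $K'$, a contradiction.

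So $(C,C')$ is foreign. In $Q$-labels, write $K=\{T-z:z\in Z\}$, $c=T-k$ and $e=T-k'$. The common neighbors of $c$ with $K$ are $c-z+h$, for one label $h$ that is tight at the vertex of $c$. The coefficients of $n_h$ on $Z$, in the basis $c$, are negative. If its coefficient on $k'$ were nonpositive, those on $Z$ would remain negative in the basis $e$. Then $e-z+h\in O(T-z,e)$ would be adjacent to $c-z+h$, contrary to (A). Hence $c'=c-k'+h$ belongs to $C'$, and $e\in O(c,c')$.

By Theorem 1(b) and (A), $c$ is the only common neighbor of $e$ and $o$. So no node of $O(o,c')$ is adjacent to $e$. This holds for at least two nodes $o$, and $|C|\ge3$. By (A), the flip $(C,C')$ has type II, with special pair $(c,c')$.

Take another node $c''=c-l+h\in C'$, and let $w\in O(c,c'')$. Since $l\notin Z+k'$, the node $w$ is a parallel neighbor of $c$ for $(K,K')$. So $w$ and $e$ have a second common neighbor. Apply Theorem 1(b) to the $P$-flip through $c$ and $c'$, in which $w$ and $c$ share a clique. The second common neighbor lies in $O(w,c')=\{c''\}$. Then $e$ is adjacent to $c'$ and $c''$, so $e\in C'$. This is impossible, as $e$ is adjacent to $c$.

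(b) Let $y=2xr$ be a neighbor of $b=23x$ through the $P$-wall $2x$. All nodes of $K$ and all outer neighbors of $b$ contain $3$, and $y$ does not. If $y$ were parallel, its second common neighbor with $a$ would be $12r\in O(a,c)$. Then $y$ would be outer by Theorem 1(b). So $y$ is inner, and is a $Q$-twin of some $b'\in K$. The nodes $y$ and $b'$ are reached from $b$ through different $P$-walls, so the pair is foreign. ■

## 5. Reconstruction from Positive Simplex Adjacency Graphs

**Theorem 6** *The polytopes $pol(P)$ and $pol(Q)$ have the same dimension. If one of $P,Q$ has a foreign pair, then so has the other.*

**Proof.** Take a vertex $v$ of $pol(Q)$ whose set $T$ of tight labels has maximum size. For a node $N$ at $v$, let $\Omega(N)$ be the set of $\beta\in\mathbb R^T$ for which $N$ is a feasible basis of $\{n_k^TX\le\beta_k;\ k\in T\}$. Choose $N$ with $\Omega(N)$ minimal under inclusion.

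Suppose that $N$ is alone on its side of a wall $R$, with two nodes $R+j$ and $R+k$ on the other side. If $R$ is external, its other end has more tight labels than $v$, which is impossible. Otherwise, the label in $N\setminus R$ is the only one in $T$ that bounds the line of $R$ in its direction. So $\Omega(R+j)$ and $\Omega(R+k)$ are contained in $\Omega(N)$, and are equal by minimality. But the $k$-th unit vector belongs to the first and not to the second.

Hence $N$ is not the common neighbor of a foreign pair of $Q$-twins. So the partition of its neighbors by $Q$-walls refines the partition by $P$-walls, and $\dim pol(Q)\ge\dim pol(P)$. By symmetry, equality holds. If all $Q$-twins are $P$-twins, the refinement holds at every node. Both partitions have $d$ classes, so they coincide, and all $P$-twins are $Q$-twins. ■

The next theorem concerns $P$ alone.

**Theorem 7** *Let $i,j$ be labels, and let $\mathcal R$ be a nonempty family of walls $R$ such that $R+i$ and $R+j$ are adjacent nodes. Suppose that for each $R\in\mathcal R$ and $l\in R$ one of the following holds.*

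*(T) $R-l+i+j$ is a node adjacent to $R+i$.*

*(S) For some $m$, we have $R-l+m\in\mathcal R$, and $R-l+m+i$ is adjacent to $R+i$.*

*Then every vertex of $pol(P)$ lies in $F_i\cup F_j$.*

**Proof.** By the determinant rule, both conditions are symmetric in $i$ and $j$. Let $U$ be the union of the cones generated by the normals of the nodes $R+i$ and $R+j$. Each facet of such a cone is either shared with a cone on its other side, or comes from (T). An objective in a (T)-facet is maximized at a point of $F_i\cap F_j$. Moreover, one of $n_i,n_j$ lies in such a facet and the other lies beyond it. So $g=-n_i-n_j$ points strictly inward there.

Suppose that a vertex $v$ lies on neither facet. Take $w$ in the interior of its normal cone, and $u$ in the interior of $U$. Consider the polygonal path from $u$ via $w+\lambda g$ to $w$. For large $\lambda$, the direction of the first segment points inward at every (T)-facet. The second segment misses all (T)-facets, since its objectives are larger at $v$ than anywhere on $F_i\cap F_j$. After a small perturbation, the path also avoids all faces of codimension two of the cones.

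Such a path cannot leave $U$, so $w\in U$. Then a node containing $i$ or $j$ lies at $v$, a contradiction. ■

**Theorem 8** *If $Q$ has a foreign flip, then $pol(P)$ satisfies (E1).*

**Proof.** Let $\mu$ be the least size of a clique that is a base of a foreign $Q$-flip or belongs to a $Q$-flip of type II. We use two observations.

**(C)** Let $K$ be a $Q$-degenerate clique of size $\mu$. If an inner neighbor $y$ of $a\in K$ is a $Q$-twin of $b\in K$, then it is also a $P$-twin of $b$.

Indeed, otherwise $(y,b)$ is a foreign pair whose wall is not external. Its flip has type IV by Theorem 5(a). Then $K=C_b$ is larger than the base containing $y$, contrary to the choice of $\mu$.

**(D)** Let $K=\{S-j:j\in A\}$ be $P$-degenerate, and let $q\in S\setminus A$. Suppose that a clique $C$ contains, for each $a\in K$, a neighbor $a-q+x$ of $a$. Then either $S-q\in C$, or $C$ is $P$-degenerate and $|C|=|K|$.

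This follows from Theorem 1(a), according to whether these neighbors are outer or parallel.

By (C) and Theorem 5(b), no clique of size $\mu$ belongs to a $Q$-flip of type II. So there is a base $\{S-j:j\in A\}$ of size $\mu$. Fix the set $A$ of $P$-labels, and let $\mathcal F$ consist of all foreign $Q$-flips $(K,K')$ with a base $K$ of this form, for any $S$.

Let $(K_1,K_1')$ be parallel to a member $(K,K')$ of $\mathcal F$. If it is foreign, then it belongs to $\mathcal F$. Indeed, $K_1$ has the required form by (B), and type II is excluded. Each node of $K'$ contains $A$, so each node of $K_1'$ meets $A$. This would fail if $K_1$ were not a base.

Fix distinct $i,j\in A$. For each $(K,K')\in\mathcal F$, put the following walls in $\mathcal R$:

- the wall $S-i-j$, if $K$ is not $P$-degenerate;
- the wall $S-i-j-q+x$ for each $c\in K'$, with $q,x$ as in (2).

We check the hypothesis of Theorem 7. For $l\in A$, condition (T) holds, so let $l\notin A$. Put $a=S-j$. If $l\in a$, then by (C) a neighbor $a_1=a-l+m$ of $a$ is outer or parallel. In the parallel case, let $(K_1,K_1')$ be its flip, and put $S_1=S-l+m$.

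*Walls $R=S-i-j$.* If $a_1$ is outer, then (S) holds with a wall of the second kind. If it is parallel, then $K_1$ is not $P$-degenerate, by (D) applied to $K_1$ and $C=K$. So $(K_1,K_1')\in\mathcal F$, and (S) holds.

*Walls $R=S-i-j-q+x$.* Here $R+i=o=a-q+x$. For $l=p$, the node $c$ gives (T). For $l=x$, the node $a$ gives (S) if $K$ is not $P$-degenerate; otherwise (D), with $C=C_c$, gives (T). For the remaining labels $l$, which belong to $a-p-q$, there are three cases.

Suppose that $a_1$ is outer. Then the type is IV and $m=x$, and $a_1$ gives (S).

Suppose that $a_1$ is parallel and $m=x$. Then $a_1=o-l+q$ is adjacent to $o$. This gives (S) if $K_1$ is not $P$-degenerate. Otherwise (D), applied to $K_1$ and $C_c$, gives (T).

Suppose that $a_1$ is parallel and $m\ne x$. The image $c_1$ of $c$ contains $l$ or $x$, so $c_1\not\subseteq S_1$. Hence $(K_1,K_1')$ is foreign and belongs to $\mathcal F$. Let $o_1\in O(a_1,c_1)$. By (2), $c_1$ has exactly one label outside $S_1$, and $o_1$ has the same one. If this label is $l$, then $o_1\subseteq a\cup a_1$ is adjacent to $a$. Theorem 1(c) gives $o_1=o$, although $x\notin o_1$. So the label is $x$, and $c_1=c-l+r$ with $r\in\{p,q,m\}$.

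By (B), the exchange of $l$ for $r$ applies to all of $K'$. In type IV this excludes $r=q$. So if $r\ne m$, then $r$ plays the role of $p$ in (2) for some $e\in K'$. The image $e_1=e-l+r$ is then adjacent to the node of $O(a,e)$. By Theorem 1(c), that node is adjacent to $a_1$. So the label of $e$ outside $S$ is $m$, and $e_1\subseteq S_1$, contrary to (2).

Thus $r=m$, and $o_1$ is $a_1-p+x$ or $a_1-q+x$. In the first case, the closed walk $a,o,c,c_1,o_1,a_1,a$ reads
$$(l,p,q),\ (l,p,x),\ (l,j,x),\ (m,j,x),\ (m,q,x),\ (m,q,p),\ (l,q,p),$$
contrary to the determinant rule. So $o_1=o-l+m$. By the same rule it is adjacent to $o$, and (S) holds. Theorem 7 now gives (E1). ■

**Theorem 9** *If $Q$ has a foreign flip, then $pol(Q)$ satisfies (E2).*

**Proof.** Suppose that a foreign pair $(a,c)$ has an external $Q$-wall. Let $v$ be the vertex of $a$ and $c$, and $u$ the vertex of their unique common neighbor $o$. The two sides of the wall correspond to the facets that contain just one of $u,v$, so the counts in (E2) hold. By (A), $o$ lies in a triangle with $a$ or $c$. Its clique is not degenerate, so the three nodes lie at distinct vertices. These vertices are pairwise joined by edges and lie in the plane of one link. Hence they span a triangular 2-face.

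It remains to refute the assumption that no foreign pair has an external $Q$-wall. Under it, all foreign $Q$-flips have type IV. By (A), the common neighbors in such a flip $(K,K')$ are, in $Q$-labels, $(a\cap c)+h$ for a single label $h$. We call $h$ the *cap*. It is tight at the vertex $v$ of the flip.

We claim that a parallel flip whose entering label is not $h$ is again foreign. Suppose that it is the $P$-flip on a set $S_1$, and use the $P$-labels of type IV. If $x\in S_1$, the image of $a$ is adjacent to $a-q+x$, so the entering $Q$-label is $h$. The same follows if $p\in S_1$. Hence $S_1=I+m$ with $m\ne p,x$. The sequence $a,o,c,c_1,a_1,a$ then reads
$$(p,q),\ (p,x),\ (j,x),\ (j,m),\ (q,m),\ (q,p).$$
It has four positive pivots and one negative pivot, contrary to the determinant rule. This proves the claim.

Now work in $Q$. Let the flip lie on $Z\cup L$, where $Z$ is the support of its dependence and $L$ is the rest. For sufficiently small $\varepsilon>0$, consider the model
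$$\min\{n_h^TX\mid n_z^TX=1-\varepsilon\ (z\in Z);\ n_k^TX\le1\ (k\notin Z+h)\}.$$
It is bounded, and its value is below $1$, because $(1-\varepsilon)v$ is feasible. The basic solution defined by $L$ is $v+\varepsilon\rho$. Here $\rho$ is a positive combination of the directions of all walls $a\cap c$, each directed so that the two omitted constraints become slack. The only tight constraint violated in these directions is the cap. So the basic solution violates the cap and no other constraint, and $L$ is feasible for the model.

Solve the model from $L$ with Bland's rule, which terminates [2]. As $\varepsilon$ is small, each visited set $L'$ gives a flip on $Z\cup L'$. Consecutive flips are parallel, and $h$ never enters. If the current flip is foreign, its basic solution violates its cap, so that cap is $h$. By the claim, the next flip is foreign too. Hence the optimal solution violates $h$, a contradiction. ■

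**Theorem 10** *Let $P$ and $Q$ be facet descriptions of polytopes, and let $\varphi:SA(P)_+\to SA(Q)_+$ be an isomorphism. Then the polytopes have the same dimension. Moreover, $\varphi$ is induced by a combinatorial equivalence, unless both polytopes satisfy (E1) and (E2). In particular, $\varphi$ is induced in each of the following cases:*

*(a) all vertices of $pol(P)$ lie on the same number of facets;*

*(b) $pol(P)$ has no triangular 2-face;*

*(c) each facet of $pol(P)$ contains fewer than half of the vertices.*

**Proof.** The dimensions agree by Theorem 6. If $\varphi$ is not induced, there is a foreign pair by Theorem 2. By Theorem 6, both collections then have foreign flips. Theorems 8 and 9 apply in both directions. Cases (a) and (b) exclude (E2), and case (c) excludes (E1). ■

Case (a) contains the theorem of Blind and Mani, as well as all vertex-transitive polytopes. Examples are the assignment polytopes and the traveling salesman and cut polytopes of complete graphs. Case (b) contains the zonotopes. Case (c) contains the simplicial $d$-polytopes with more than $2d$ vertices.

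Conditions (E1) and (E2) are necessary for an exception; we do not claim that they are sufficient. The following example shows that exceptions exist. Take eight nonnegative variables with
$$s_1+t_1=1,\qquad s_2+t_2=1,\qquad y_1+y_2=s_1+s_2.$$
Define $P$ by adding $z_1+z_2=s_1+s_2$, and $Q$ by adding $z_1+z_2=t_1+t_2$. Both feasible regions are 4-polytopes with eight facets. Counting over the four corners of the square, $pol(P)$ has $1+4+4+4=13$ vertices and $pol(Q)$ has $2+4+4+2=12$.

We now list bases by their basic variables. Both collections have the sixteen feasible bases $\{u_1,u_2,y_k,z_l\}$ with $u_h\in\{s_h,t_h\}$, and these induce a 4-cube. Each has eight more:

| | $P$ | $Q$ |
|---|---|---|
| $A_{hl}$ | $\{t_1,t_2,s_h,z_l\}$ | $\{t_1,t_2,s_h,z_l\}$ |
| $B_{hk}$ | $\{t_1,t_2,s_h,y_k\}$ | $\{s_1,s_2,t_{3-h},y_k\}$ |

In both collections, the ratio test shows that the neighbors of $A_{hl}$ are $A_{3-h,l}$, $A_{h,3-l}$, and $\{s_h,t_{3-h},y_k,z_l\}$ for $k=1,2$. The neighbors of $B_{hk}$ are $B_{3-h,k}$, $B_{h,3-k}$, and $\{s_h,t_{3-h},y_k,z_l\}$ for $l=1,2$. So $SA(P)_+\cong SA(Q)_+$, although the numbers of vertices differ. In agreement with Theorem 2, the isomorphism does not preserve negative pivots: $A_{11}$ and $B_{11}$ are twins in $P$ only.

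The restriction to facet descriptions is needed as well. A segment with both inequalities written twice has a 4-cycle as its positive SA-graph, and so does a square.
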